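# The Impact of Hessian Multiplicity on the Almost Sure Stability of Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** At an interpolating minimizer, mini-batch noise lowers the largest step size for which stochastic gradient descent (SGD) converges in mean square. This penalty is a standard explanation for why SGD avoids sharp minimizers, but it describes an average over runs. We ask how much of it an individual run can be made to pay. For large batches, the answer depends only on the multiplicity $r$ of the largest Hessian eigenvalue. When $r\ge2$, a run pays at most the fraction $(r-2)/(r+2)$, and spherical designs attain this fraction. In particular, to first order in the inverse batch size, the noise can destabilize a minimizer only if $r\ge3$. The result follows from a sharp inequality between the almost sure and mean-square growth rates of linear Itô equations with symmetric coefficients.

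**AMS classification:** 90C15; 37H15; 60H10

## 1. Introduction

SGD is often observed to settle in flatter minimizers than gradient descent. Patel [1] explained this through step size thresholds for a stochastic quadratic problem. If $\lambda_1$ is the largest eigenvalue of the Hessian, gradient descent converges for step sizes $0<C<2/\lambda_1$. At a homogeneous (interpolating) minimizer, Patel showed that the expected error of SGD with a large batch size $k$ decays when
$$
0<C<\frac{2\lambda_1}{\lambda_1^2+t_Q/k},\tag{1}
$$
where $t_Q$ measures the variability of the sample Hessians. Above a companion threshold, with a parameter $s_Q$, the expected error grows from every starting point. The exact mean-square threshold has since been determined [2, 3, 4].

Whether a single run converges is decided instead by the sign of a Lyapunov exponent [5, 6]. This exponent has no closed form in general, and the step sizes at which it is negative need not form an interval [5, 7]. Along a single direction, the almost sure threshold is known to lie above $2/\lambda_1$ to leading order (see [8]). For general matrices, Jensen's inequality shows only that it is at least the mean-square threshold.

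### 1.1. A Problem with Six Samples

Consider noiseless least squares in $\mathbb R^3$, with six feature vectors of length $\sqrt3$ along the axes of a regular icosahedron. Here $\lambda_1=1$ and $s_Q=t_Q=2$. Patel's two thresholds therefore coincide, and the expected error grows exponentially once $C>2/(1+2/k)$.

Nevertheless, as we show in §4.2, almost every run converges until $C$ reaches $2/(1+(0.4+o(1))/k)$. A run pays one fifth of the penalty. Could other data, with less regular noise, make it pay more?

### 1.2. Main Contribution

We prove that they cannot. Let $C_k^{\rm ms}$ and $C_k^{\rm as}$ be the step sizes at which mean-square and almost sure exponential convergence first fail. If $\lambda_1$ has multiplicity $r\ge2$, then for every distribution of bounded sample Hessians,
$$
\frac2{\lambda_1}-C_k^{\rm as}\;\le\;\frac{r-2}{r+2}\left(\frac2{\lambda_1}-C_k^{\rm ms}\right)+o(1/k),\tag{2}
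$$
and the constant is optimal for every $r$ (Theorem 4.4). The main step is the corresponding inequality for Itô equations, together with its equality cases (Theorem 3.8).

Small-noise expansions of Lyapunov exponents are classical [9, 10], and exact formulas are available for rotationally invariant noise [11] and for $2\times2$ matrices near the identity [12]. We know of no earlier sharp comparison of the two growth rates over all symmetric noises.

Our proof borrows three ideas. The first is the Fisher information identity of Bedrossian, Blumenthal and Punshon-Smith [13], who used it for lower bounds. The second is to compare entropy and drift by the Cauchy–Schwarz inequality, as Ledrappier [14] does for Brownian motion on covering manifolds. The third is a change of norm modelled on Tyler's scatter estimator [15].

### 1.3. Outline

Section 2 recalls the scalar case. Section 3 states the problem and proves the inequality for symmetric noise. Section 4 derives the thresholds for SGD, shows that they are sharp, and treats nonconvex objectives. Section 5 concludes.

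## 2. The Scalar Problem

Suppose that the sample curvatures are scalars with mean one and variance $\mu$. Let $\bar Q$ be their average over a batch, and write $C=2/(1+u/k)$. One step multiplies the error by $1-C\bar Q$, and a formal expansion gives
$$
\log\mathbb E(1-C\bar Q)^2\approx\frac{4(\mu-u)}k,\qquad \mathbb E\log(1-C\bar Q)^2\approx\frac{4(-\mu-u)}k .
$$
The two thresholds are thus mirror images about $C=2$, which is the known picture [8].

Two cautions apply when extending this calculation. First, the second expansion fails at any step size for which $C\bar Q=1$ has positive probability. A divergence statement must therefore allow exceptional step sizes.

Second, in higher dimensions noise also moves the error sideways, which always lengthens it. For example, $\begin{pmatrix}1&-\epsilon\\ \epsilon&1\end{pmatrix}$ stretches every vector by $\sqrt{1+\epsilon^2}$, whatever the sign of $\epsilon$. With a random sign, every run grows at the mean-square rate. Any proof of (2) must therefore use the symmetry of Hessians.

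## 3. A Sharp Inequality for Symmetric Noise

### 3.1. The Quadratic Problem and Its Noise

A prime denotes the transpose.

**Problem 3.1 (Homogeneous Quadratic Problem).** Let $Q$ be a bounded, symmetric, positive semidefinite random $p\times p$ matrix with $H=\mathbb EQ\succ0$. Use independent copies of $Q$ to minimize $\frac12\mathbb E(\theta-\theta^*)'Q(\theta-\theta^*)$.

Requiring $H\succ0$ loses nothing, since $Q$ vanishes almost surely on the null space of $H$.

**Definition 3.2 (SGD-$k$ and Its Thresholds).** SGD-$k$ with step size $C$ is the iteration
$$
\theta_N-\theta^*=A_N(\theta_{N-1}-\theta^*),\qquad A_N=I-C\bar Q_N,
$$
where $\bar Q_N$ averages $k$ fresh copies of $Q$. By the subadditive ergodic theorem, almost surely
$$
\Gamma_k(C):=\lim_N\frac1N\log\|A_N\cdots A_1\|^2=\inf_N\frac1N\mathbb E\log\|A_N\cdots A_1\|^2 .\tag{3}
$$
Set
$$
C_k^{\rm as}=\inf\{C>0:\Gamma_k(C)\ge0\},\qquad C_k^{\rm ms}=\inf\{C>0:\mathbb E\|A_N\cdots A_1\|^2\not\to0\}.
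$$

For every $0<C<C_k^{\rm as}$, the iterates converge exponentially with probability one. By (3) and Jensen's inequality, $C_k^{\rm as}\ge C_k^{\rm ms}$.

Let $\mathcal V\cong\mathbb R^r$ be the top eigenspace of $H$, let $\Pi$ be the orthogonal projection onto it, and let $Z=\Pi(Q-H)\Pi$ act on $\mathcal V$. Choose symmetric matrices $B_1,\dots,B_n$ with $\sum_iB_i\otimes B_i=\mathbb E[Z\otimes Z]$, and consider the Itô equation
$$
dY_t=\sum_iB_iY_t\,dW_i(t),\qquad Y_0=I,\tag{4}
$$
where the $W_i$ are independent Brownian motions. In the rest of this section, the $B_i$ may be any symmetric $r\times r$ matrices.

| Notation | Value |
|---|---|
| $\Phi(G)$ | $\sum_iB_iGB_i$ |
| $\Sigma,\ \tau$ | $\sum_iB_i^2$ and its trace |
| $\mu$ | $\max\{\operatorname{tr}(G\Phi(G)):G=G',\ \operatorname{tr}G^2=1\}$ |
| $\ell$ | $\lim_t t^{-1}\log\lVert Y_t\rVert^2$, almost surely and in mean |

In an eigenbasis of $G$, with eigenvalues $g_j$,
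$$
\operatorname{tr}(G\Phi(G))=\sum_{j,l}w_{jl}g_jg_l,\qquad w_{jl}=\sum_i(B_i)_{jl}^2\ge0.\tag{5}
$$
Hence the maximum defining $\mu$ is attained at some $G\succeq0$. Since $\mathbb EY_tY_t'=e^{t\Phi}(I)$, it follows that $\mu$ is the growth rate of $\mathbb E\|Y_t\|^2$.

For symmetric $G$ with $\operatorname{tr}G^2=1$, write
$$
a=\operatorname{tr}(G\Phi(G)),\qquad s=\operatorname{tr}(G^2\Sigma),\qquad v=\sum_i\big(\operatorname{tr}(G^2B_i)\big)^2 .
$$
Then
$$
\tau\le r\mu,\qquad a\le\mu,\qquad s-a=\tfrac12\sum_i\|GB_i-B_iG\|_F^2\ge0.\tag{6}
$$
In particular, $\mu\le\|\Sigma\|$. Patel's parameter is
$$
t_Q=\sup_{x\ne0}\frac{x'\mathbb E[(Q-H)H(Q-H)]x}{x'Hx},
$$
and $s_Q$ is the corresponding infimum. Restricting to $x\in\mathcal V$ and using $H\succeq\lambda_1\Pi$ gives $\mu\le\|\Sigma\|\le t_Q$.

We need some standard facts about (4), which also hold for nonsymmetric coefficients (see [16, Ch. 6]). A matrix $B$ induces the vector field $V_B(x)=Bx-(x'Bx)x$ on the unit sphere. Viewing it as a derivative,
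$$
\operatorname{div}V_B=\operatorname{tr}B-r\,x'Bx,\qquad V_B(x'Bx)=|Bx|^2+x'B^2x-2(x'Bx)^2.\tag{7}
$$
The direction of a vector solution of (4) is a diffusion with generator $L$, and the logarithm of its squared length has drift $J$, where
$$
L=\tfrac12\sum_iV_{B_i}^2-\tfrac12V_\Sigma,\qquad J(x)=\sum_i\big(|B_ix|^2-2(x'B_ix)^2\big).
$$
Call the noise *elliptic* if the $V_{B_i}$ span every tangent space. For elliptic noise with $r\ge2$, the diffusion has a unique stationary law $\nu$, with a smooth positive density. Moreover $\ell=\int J\,d\nu$, and the equation $Lf=\ell-J$ has a smooth solution.

**Theorem 3.3 (Furstenberg and Kifer [17]).** *Let $M_1,M_2,\dots$ be i.i.d. invertible matrices with $\mathbb E\log^+\|M_1^{\pm1}\|<\infty$. For a stationary law $\nu$ of the induced chain of directions, let $\alpha(\nu)=\int\mathbb E\log|M_1x|^2\,d\nu$.*

1. *For each $x\ne0$, $N^{-1}\log|M_N\cdots M_1x|^2$ converges almost surely to $\alpha(\nu)$ for some stationary $\nu$.*
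2. *If no proper nonzero subspace is almost surely invariant, then $\alpha(\nu)=\lim N^{-1}\log\|M_N\cdots M_1\|^2$ for every stationary $\nu$.*

### 3.2. An Information Inequality

The negative term in $J$ comes from fluctuations of $x'B_ix$. We will bound these fluctuations from below, after choosing a norm adapted to $\nu$.

**Lemma 3.4.** *If $\nu$ has a positive density, there is a $G\succ0$ with $\operatorname{tr}G^2=1$ and*
$$
\int\frac{xx'}{x'Gx}\,d\nu=G .
$$

*Proof.* On the cone $G\succeq0$, the function $\int\log(x'Gx)\,d\nu-\frac12\operatorname{tr}G^2$ is upper semicontinuous, finite at $I$, and tends to $-\infty$ at infinity. Let $G$ maximize it. If $Gy=0$ for a unit vector $y$, then adding $\epsilon yy'$ changes the value by
$$
\int\log\Big(1+\epsilon\frac{(x'y)^2}{x'Gx}\Big)d\nu-\frac{\epsilon^2}2,
$$
which is positive for small $\epsilon>0$. So $G\succ0$, and the stated identity is the first-order condition. Multiplying it by $G$ and taking traces gives $\operatorname{tr}G^2=1$. ∎

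**Lemma 3.5.** *Let the noise be elliptic, let $r\ge2$, and take $G$ from Lemma 3.4. For every real $c$,*
$$
(c^2+4c-2r)\,\ell\;\le\;2\tau+c^2(a-2v)-4cs.\tag{8}
$$

*Proof.* Put $\hat B_i=G^{1/2}B_iG^{-1/2}$ and $\hat\Sigma=\sum_i\hat B_i^2$. Equation (4) with coefficients $\hat B_i$ is elliptic and has the same exponent $\ell$. Its stationary law is the image of $\nu$ under $x\mapsto G^{1/2}x/|G^{1/2}x|$. Let $\rho$ be the density of this law, and let $\langle\cdot\rangle$ denote expectation under it.

Write $V_i=V_{\hat B_i}$ and $R_i=x'\hat B_ix$. Lemma 3.4 gives $\langle xx'\rangle=G^2$. Since the $B_i$ are symmetric,
$$
\sum_i\langle|\hat B_ix|^2\rangle=a,\qquad\langle x'\hat\Sigma x\rangle=s,\qquad\sum_i\langle R_i\rangle^2=v.
$$
Thus $\ell=a-2\sum_i\langle R_i^2\rangle$, which we rewrite as
$$
\sum_i\big\langle(R_i-\langle R_i\rangle)^2\big\rangle=\tfrac12(a-2v-\ell).\tag{9}
$$

Define $\delta_i=V_i\log\rho+\operatorname{tr}B_i-rR_i$. By (7) and integration by parts, $\langle V_if\rangle=-\langle\delta_if\rangle$ for every smooth $f$. Taking $f=1$ and $f=R_i$ gives
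$$
\langle\delta_i\rangle=0,\qquad\sum_i\langle\delta_iR_i\rangle=-(\ell+s).\tag{10}
$$
Likewise, $\langle V_{\hat\Sigma}\log\rho\rangle=-\langle\operatorname{div}V_{\hat\Sigma}\rangle=rs-\tau$. Stationarity, applied to the function $\log\rho$, now yields
$$
0=\sum_i\langle V_i^2\log\rho\rangle-\langle V_{\hat\Sigma}\log\rho\rangle=-\sum_i\langle\delta_i(\delta_i+rR_i)\rangle-rs+\tau .
$$
Together with (10), this is the Fisher information identity of [13] in our setting:
$$
\sum_i\langle\delta_i^2\rangle=r\ell+\tau.\tag{11}
$$
By (9), (10) and (11), the right side of (8) minus its left side equals
$$
2\sum_i\Big\langle\big(\delta_i+c(R_i-\langle R_i\rangle)\big)^2\Big\rangle\ge0.\tag{12}
$$
∎

### 3.3. Dimensions Three and Two

The choice $c=r$ in (8) will settle every $r\ge4$. In dimension three, we let $c$ depend on $G$.

**Lemma 3.6.** *Let $r=3$, $\mu=1$, $G\succ0$ and $\operatorname{tr}G^2=1$. There is a $c\ge3$, equal to $3$ when $G$ is scalar, such that*
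$$
P:=\tfrac15(c^2+4c-6)-2\tau-c^2(a-2v)+4cs\ge0 .
$$
*If $P=0$, then $v=0$ and $s=a$.*

*Proof.* Diagonalize $G$, with eigenvalues $g_1\ge g_2\ge g_3$, and let $\sigma_j=g_j^2$. With $w$ as in (5), the matrix $\Omega=I-w$ is positive semidefinite, as one sees by testing the definition of $\mu$ on diagonal matrices. Let $\kappa_j$ be its row sums. For all $h\in\mathbb R^3$,
$$
0\le h'\Omega h=\sum_j\kappa_jh_j^2+\mathcal E(h),\qquad\mathcal E(h):=\sum_{j<l}w_{jl}(h_j-h_l)^2.\tag{13}
$$
Put $\kappa=\sum_j\kappa_j$ and $\beta=\sum_j\kappa_j\sigma_j$. Then $\tau=3-\kappa$, $s=1-\beta$ and $a=s-\mathcal E(g)$. Choose
$$
z=\max(2\sigma_1-1,0),\qquad t=\tfrac54z^2,\qquad c=3+t .
$$
Substitution gives
$$
P=-tz^2+2\kappa-(3-2t-t^2)\beta+c^2\mathcal E(g)+2c^2v.\tag{14}
$$

*Step 1: we show that $z^2\le v+\beta+2\mathcal E(g)$.* Let $S_{jl}=\sum_i(B_i)_{jj}(B_i)_{ll}$. The matrix $S+\Omega$ is positive semidefinite with unit diagonal, so it is the Gram matrix of three unit vectors. Since $\sigma_1-\sigma_2-\sigma_3=2\sigma_1-1$, the triangle inequality gives
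$$
z^2\le\sigma'(S+\Omega)\sigma=v+\sigma'\Omega\sigma .
$$
Write $g_j=\sin\phi_j$ with $0<\phi_j<\pi/2$, and let $f_j=\sin\phi_j\cos\phi_j$. By (13),
$$
\sigma'\Omega\sigma\le\sigma'\Omega\sigma+f'\Omega f=\beta+\sum_{j<l}w_{jl}\sin^2(\phi_j-\phi_l).
$$
For $j\ne l$ we have $\sigma_j+\sigma_l\le1$, and so $\phi_j+\phi_l\le\pi/2$. Hence
$$
\sin^2(\phi_j-\phi_l)\le8\sin^2\tfrac{\phi_j-\phi_l}2\cos^2\tfrac{\phi_j+\phi_l}2=2(g_j-g_l)^2,
$$
which proves the claim.

Now let $b=3-t-t^2$ and $e=9+4t$. Inserting the claim into (14), and using $c^2-2t\ge e$ and $2c^2-t\ge1$, we obtain
$$
P\ge2\kappa-b\beta+e\,\mathcal E(g)+v.\tag{15}
$$

*Step 2: we apply (13) to $h_j=\sqrt{2-b\sigma_j}$.* Since $0\le t\le5/4$, we have $0<b\le3-t$. Also
$$
e\big(4-b-\tfrac14ez^2\big)-(3-t)^2=\tfrac25t\,(7-6t+2t^2)\ge0 .
$$
Therefore $4(4-b)\ge4b^2/e+ez^2$. This says that the polynomial $X^2-2(4-b)X+b^2z^2$ is nonpositive at $X=2b^2/e$. Its roots are consequently real, so $4-b\ge bz$, and the numbers
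$$
h_\pm=\sqrt{2-b(1\pm z)/2}
$$
are real. The larger root is $(h_++h_-)^2$, so $(h_++h_-)^2\ge2b^2/e$.

We have $\sigma_1\le(1+z)/2$ and $\sigma_2,\sigma_3\le(1-z)/2$. Hence the $h_j$ are real, and $h_j+h_l\ge h_++h_-$ for $j\ne l$. It follows that
$$
(h_j-h_l)^2=\frac{b^2(g_j+g_l)^2}{(h_j+h_l)^2}(g_j-g_l)^2\le\frac e2(g_j+g_l)^2(g_j-g_l)^2 .
$$
As $(g_j+g_l)^2<2$, we get $\mathcal E(h)\le e\,\mathcal E(g)$, strictly unless $\mathcal E(g)=0$. By (13), $2\kappa-b\beta+\mathcal E(h)\ge0$. Thus (15) gives $P\ge0$, and equality requires $v=\mathcal E(g)=0$. ∎

In dimension two the stationary density is explicit, and we can use Wirtinger's inequality.

**Lemma 3.7.** *If $r=2$ and the noise is elliptic, then $\ell\le0$. If the $B_i$ span the symmetric $2\times2$ matrices, then $\ell<0$.*

*Proof.* Let $x=(\cos\phi,\sin\phi)'$, and let a dot denote $d/d\phi$. Define $R,T\in\mathbb R^n$ by $R_i=x'B_ix$ and $T_i=\dot x'B_ix$. By symmetry of the $B_i$, there are fixed vectors $b_0,b_1,b_2$ with
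$$
R=b_0+b_1\cos2\phi+b_2\sin2\phi,\qquad T=\tfrac12\dot R,\qquad R=b_0-\tfrac12\dot T .
$$
Ellipticity means that $T$ never vanishes, so $b_1$ and $b_2$ span a plane. As $\phi$ runs over $[0,\pi]$, $T$ winds once around the origin in that plane, and $T(\phi+\pi/2)=-T(\phi)$. Let $T^\perp$ be $T$ rotated by a right angle in the plane, and set
$$
\chi_1=\frac{R\cdot T}{|T|^2},\qquad\chi_2=\frac{R\cdot T^\perp}{|T|^2}.
$$
The contributions of $b_0$ to these functions change sign under $\phi\mapsto\phi+\pi/2$, so they integrate to zero. The remaining contributions are the derivatives of $-\frac12\log|T|$ and $-\frac12\arg T$. Therefore
$$
\int_0^\pi\chi_1\,d\phi=0,\qquad\int_0^\pi\chi_2\,d\phi=\pm\pi .
$$
It follows that
$$
U(\phi)=\exp\int_0^\phi(-\chi_1+\mathrm i\chi_2)
$$
satisfies $U(\phi+\pi)=-U(\phi)$. Its Fourier series has only odd frequencies, and so $\int_0^\pi|U|^2\le\int_0^\pi|\dot U|^2$.

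By Itô's formula, the angle of a solution obeys $d\phi=T\cdot dW-R\cdot T\,dt$, and $J=|T|^2-|R|^2$. The periodic function $\rho=|U|^2/|T|^2$ solves $\frac12\frac d{d\phi}(|T|^2\rho)=-(R\cdot T)\rho$, so it is proportional to the stationary density. Since $\chi_1^2+\chi_2^2\le|R|^2/|T|^2$,
$$
\ell\int_0^\pi\rho=\int_0^\pi|U|^2\Big(1-\frac{|R|^2}{|T|^2}\Big)\le\int_0^\pi\big(|U|^2-|\dot U|^2\big)\le0 .
$$
If the $B_i$ span the symmetric matrices, then $b_0,b_1,b_2$ are linearly independent. In that case $R$ lies outside the plane, and the first inequality is strict. ∎

### 3.4. The Inequality

**Theorem 3.8 (Symmetric Noise).** *Let $B_1,\dots,B_n$ be symmetric $r\times r$ matrices. If $r=1$, then $\ell=-\mu$. If $r\ge2$, then*
$$
-\mu\;\le\;\ell\;\le\;\frac{r-2}{r+2}\,\mu .\tag{16}
$$
*For elliptic noise with $r\ge3$, the upper bound is attained if and only if every $B_i$ is traceless and $\sum_i(x'B_ix)^2$ is constant on the unit sphere.*

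*Proof.* By Itô's formula, $\log(\det Y_t)^2=2\sum_i\operatorname{tr}(B_i)W_i(t)-\tau t$. This settles $r=1$, and gives $\ell\ge-\tau/r\ge-\mu$ in general.

*Elliptic noise.* For $r=2$, use Lemma 3.7. For $r=3$, rescale so that $\mu=1$ and combine Lemmas 3.5 and 3.6. For $r\ge4$, take $c=r$ in (8) and use (6):
$$
(r+2)\ell\le\frac{2\tau}r+(r-4)a-4(s-a)-2rv\le(r-2)\mu.\tag{17}
$$

*Irreducible noise.* Suppose the $B_i$ have no common proper nonzero invariant subspace. Then $Y_1$ has no such almost surely invariant subspace. Indeed, for every orthogonal projection $O$, positivity of $\Phi$ gives
$$
\mathbb E\|(I-O)Y_1O\|_F^2=\operatorname{tr}\big((I-O)e^\Phi(O)\big)\ge\sum_i\|(I-O)B_iO\|_F^2 .
$$
By Theorem 3.3(2), $\int J\,d\nu=\ell$ for every stationary law $\nu$ of the diffusion.

Append to the $B_i$ a basis of the symmetric matrices, multiplied by $\epsilon$. The resulting noise is elliptic. Along a sequence $\epsilon\to0$, its stationary laws converge weakly, and the limit is stationary for the original diffusion. Since $J_\epsilon\to J$ uniformly, $\ell_\epsilon\to\ell$ along this sequence. Also $\mu_\epsilon\to\mu$, so (16) passes to the limit.

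*General noise.* By symmetry, $\mathbb R^r$ is an orthogonal sum of irreducible invariant subspaces. The exponent $\ell$ is the largest of their exponents, and each has mean-square rate at most $\mu$. One-dimensional summands have nonpositive exponents, and $(r-2)/(r+2)$ increases with $r$. This proves (16).

*Equality.* Suppose the noise is elliptic and the upper bound is attained. By (17), or by Lemma 3.6 when $r=3$, we have $v=0$ and $s=a$. By (6), $G$ commutes with every $B_i$, so ellipticity makes $G$ scalar. Then $v=0$ says that the $B_i$ are traceless.

In either case we now have $c=r$ and $a=s=\tau/r$. Equality therefore forces $\tau=r\mu$, and hence $\Sigma=\mu I$. It also forces (12) to vanish, so $V_i\log\rho=0$ for all $i$, and $\rho$ is constant. By (7), stationarity of the uniform law reads
$$
0=\sum_i\big(V_i\operatorname{div}V_i+(\operatorname{div}V_i)^2\big)=-2r\mu+r(r+2)\sum_i(x'B_ix)^2 .
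$$

Conversely, suppose the $B_i$ are traceless and $\sum_i(x'B_ix)^2=q|x|^4$. Taking Laplacians gives $\Sigma=\frac12(r+2)qI$. Thus $\mu=\frac12(r+2)q$, and $\ell=J=\mu-2q=\frac12(r-2)q$. ∎

## 4. Step Size Thresholds for SGD-$k$

### 4.1. SGD-$k$ on the Quadratic Problem

Following the form of (1), write
$$
c_k(u)=\frac{2\lambda_1}{\lambda_1^2+u/k}.
$$
Call Problem 3.1 *nondegenerate* if $\operatorname{Var}(y'Qx)>0$ for all nonzero $y\in\mathcal V$ and $x\in\mathbb R^p$. This implies ellipticity. It holds, for example, if $Q=\xi\xi'$ and the support of $\xi$ has nonempty interior. We need it only to prove divergence.

In the next three lemmas we rescale so that $\lambda_1=1$, take $C=c_k(u)$ with $u$ in a fixed compact interval, and let $k$ be large. Write $\Pi^\perp=I-\Pi$ and
$$
-A_N=D+\Xi_N,\qquad D=CH-I,\qquad\Xi_N=C(\bar Q_N-H).
$$
On $\mathcal V$, $D$ is the scalar $C-1=1-2u/k+O(k^{-2})$. Also $\|D\Pi^\perp\|\le\varrho$ for a fixed $\varrho<1$. The noise is centered, with $\mathbb E\|\Xi_N\|^j=O(k^{-j/2})$. The letter $K$ denotes constants independent of $k$.

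The first lemma expands the known mean-square criterion [3, 4].

**Lemma 4.1.** $C_k^{\rm ms}=c_k(\mu+o(1))$.

*Proof.* Second moments evolve by the self-adjoint operator
$$
G\mapsto\mathbb E[A_1GA_1]=DGD+\frac{C^2}k\mathbb E[(Q-H)G(Q-H)].
$$
As in (5), its spectral radius is the maximum of $\mathbb E\|G^{1/2}A_1G^{1/2}\|_F^2$ over $G\succeq0$ with $\operatorname{tr}G^2=1$. The spectral radius is therefore convex in $C$, and it equals one at $C=0$.

At $k=\infty$ and $C=2$, the top eigenvalue is one, with eigenspace $\{G:G=\Pi G\Pi\}$. The perturbation compressed to this eigenspace is $4(\Phi-u)/k+O(k^{-2})$. So the spectral radius is $1+4(\mu-u)/k+O(k^{-2})$, and convexity finishes the proof. ∎

**Lemma 4.2.** *If $u_k\to u$, then $\limsup_k k\,\Gamma_k(c_k(u_k))\le4(\ell-u)$.*

*Proof.* Let $M_N=(D+\Xi_N)\cdots(D+\Xi_1)$. Let $\tilde M_N$ be the corresponding product of the matrices $\Pi(D+\Xi_j)\Pi$, with $\tilde M_0=\Pi$, and put $\Delta_N=\Pi M_N-\tilde M_N$. Then
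$$
\Delta_{N+1}=D\Delta_N+\Pi\Xi_{N+1}(\Delta_N+\Pi^\perp M_N).
$$
Since $\Xi_{N+1}$ is centered and independent of the past,
$$
\begin{aligned}
\mathbb E\|M_{N+1}\|_F^2&\le(1+K/k)\,\mathbb E\|M_N\|_F^2,\\
\mathbb E\|\Pi^\perp M_{N+1}\|_F^2&\le\varrho^2\,\mathbb E\|\Pi^\perp M_N\|_F^2+(K/k)\,\mathbb E\|M_N\|_F^2,\\
\mathbb E\|\Delta_{N+1}\|_F^2&\le(1+K/k)\,\mathbb E\|\Delta_N\|_F^2+(K/k)\,\mathbb E\|\Pi^\perp M_N\|_F^2 .
\end{aligned}
$$
Fix an integer $T\ge1$. For $N\le Tk$, these three quantities are respectively $O(1)$, $O(\varrho^{2N}+1/k)$ and $O(1/k)$. Hence $M_{Tk}-\tilde M_{Tk}\to0$ in $L^2$.

On $\mathcal V$, the process $\tilde M_{\lfloor kt\rfloor}$ solves the linear equation driven by
$$
\lfloor kt\rfloor(C-2)I+\frac Ck\sum_{j\le k\lfloor kt\rfloor}Z_j ,
$$
where the $Z_j$ are independent copies of $Z$. By Donsker's theorem, this driver converges in law to $-2utI+2\sum_iB_iW_i(t)$. Solutions of linear equations converge with their drivers when the drivers' martingale parts are bounded in $L^2$ and their drifts have bounded variation, uniformly on compact time intervals [18, Theorem 5.4]. Both conditions hold here, so $\|M_{Tk}\|$ converges in law to $e^{-2uT}\|Y_{4T}\|$.

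The second moment bound makes $\log^+\|M_{Tk}\|$ uniformly integrable. Thus (3) and Fatou's lemma give
$$
\limsup_kk\,\Gamma_k\le-4u+T^{-1}\mathbb E\log\|Y_{4T}\|^2 .
$$
Now let $T\to\infty$. ∎

**Lemma 4.3.** *Suppose the problem is nondegenerate. There are sets $\mathcal N_k$, of Lebesgue measure exponentially small in $k$, with the following property. Uniformly over $C=c_k(u)\notin\mathcal N_k$ and $\theta_0\ne\theta^*$,*
$$
\lim_N\frac1N\log|\theta_N-\theta^*|^2=\frac{4(\ell-u)}k+O(k^{-3/2})\quad\text{almost surely.}
$$

*Proof.* Let $\eta=(1-\varrho)/10$, and take $k$ so large that $|C-2|\le\eta$. Call a step $x\mapsto x_+=(D+\Xi)x$ *good* if $\|\Xi\|\le\eta$. By Hoeffding's inequality, a step is bad with probability at most $e^{-\gamma k}$ for some $\gamma>0$.

*Exceptional step sizes.* Let $\Lambda=\log^+\|A_1^{-1}\|$. The integral $\int_1^3(\log^-|1-Cq|)^2\,dC$ is bounded uniformly in $q\ge0$. Summing over the eigenvalues of $\bar Q_1$ gives $\int_1^3\mathbb E\Lambda^2\,dC\le K$. Hence
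$$
\mathcal N_k=\{C\in[1,3]:\mathbb E\Lambda^2>e^{\gamma k/4}\}
$$
is exponentially small. Outside this set Theorem 3.3(1) applies, so it suffices to estimate $\alpha(\nu)$ for an arbitrary stationary law $\nu$ of the direction of $x$.

*Concentration near $\mathcal V$.* Let $\mathcal K=\{x:|\Pi^\perp x|\le|\Pi x|\}$. A good step from $x\in\mathcal K$ satisfies
$$
|\Pi x_+|\ge(1-3\eta)|\Pi x|,\qquad|\Pi^\perp x_+|\le\varrho|\Pi^\perp x|+2\|\Xi\|\,|\Pi x|,\tag{18}
$$
so it stays in $\mathcal K$. A good step from $x\notin\mathcal K$ satisfies $|\Pi^\perp x_+|\le(\varrho+2\eta)|\Pi^\perp x|$.

Given a unit vector $x_0$, choose a unit $y\in\mathcal V$ with $y'x_0\ge0$. By nondegeneracy, compactness and the Berry–Esseen theorem, each step has conditional probability at least $1/3$ of being good and satisfying $y'\Xi x\ge|x|/k$.

Choose $j=O(\log k)$ with $2(\varrho+2\eta)^j<1/(2k)$. After $j$ such steps, $y'x_j\ge(C-1)^{j-1}/k\ge1/(2k)$. If $x_j$ were outside $\mathcal K$, all earlier iterates would be too, giving $|x_j|\le2(\varrho+2\eta)^j$, a contradiction. So $x_j\in\mathcal K$ with probability at least $3^{-j}$.

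Stationarity now gives $3^{-j}\nu(\mathcal K^c)\le je^{-\gamma k}$, and hence $\nu(\mathcal K^c)\le e^{-\gamma k/2}$. Next apply stationarity to the function $\min(1,|\Pi^\perp x|/|\Pi x|)$. By (18) and $\varrho<1-3\eta$,
$$
\int|\Pi^\perp x|\,d\nu=O(k^{-1/2}).\tag{19}
$$

*The growth rate.* Let $Lf=\ell-J$, with $f=0$ if $r=1$. On $\mathcal V\setminus\{0\}$, the function $F_0(y)=\log|y|^2+f(y/|y|)$ satisfies
$$
y'\nabla F_0(y)=2,\qquad\tfrac12\mathbb E\big[(Zy)'\nabla^2F_0(y)(Zy)\big]=\ell .
$$
Define $F(x)=F_0(\Pi x)$ on $\mathcal K$, and $F(x)=\log|x|^2$ elsewhere. The difference $F(x)-\log|x|^2$ is bounded and depends only on the direction of $x$. Therefore
$$
\alpha(\nu)=\int\mathbb E[F(x_+)-F(x)]\,d\nu .
$$
We always have $|F(x_+)-F(x)|\le K+2\Lambda$. By Cauchy–Schwarz, the event that $x\notin\mathcal K$ or the step is bad contributes $O(e^{-\gamma k/8})$.

For a unit $x\in\mathcal K$, we have $\Pi x_+-\Pi x=(C-2)\Pi x+\Pi\Xi x$. Taylor's theorem gives
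$$
\mathbb E\big[(F(x_+)-F(x))\mathbf 1_{\rm good}\big]=\frac{4(\ell-u)}k+O\Big(\frac{|\Pi^\perp x|}k+k^{-3/2}\Big).
$$
Integrating and using (19) completes the proof. ∎

**Theorem 4.4 (Almost Sure Threshold).** *For Problem 3.1, as $k\to\infty$,*
$$
C_k^{\rm ms}=c_k(\mu+o(1)),\qquad C_k^{\rm as}\ge c_k(\ell+o(1)),
$$
*and the second relation is an equality if the problem is nondegenerate. Moreover:*

1. *If $r\ge2$, then (2) holds. In particular, for every $\epsilon>0$ and all large $k$, SGD-$k$ converges exponentially with probability one whenever*
$$
0<C<\frac{2\lambda_1}{\lambda_1^2+\big(\frac{r-2}{r+2}\,t_Q+\epsilon\big)/k}.
$$
2. *If $r\le2$ and $Z$ has nonsingular covariance on the symmetric $r\times r$ matrices, then $C_k^{\rm as}>2/\lambda_1$ for all large $k$.*

*Proof.* Rescale so that $\lambda_1=1$, and fix $0<\epsilon<1$. By Lemma 4.1, $\Gamma_k(C)<0$ for $0<C\le c_k(\mu+1)$ and large $k$. By Lemma 4.2 and compactness, $\Gamma_k(c_k(u))<0$ for all $u\in[\ell+\epsilon,\mu+1]$ and large $k$. Hence $C_k^{\rm as}\ge c_k(\ell+\epsilon)$.

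In the nondegenerate case, the interval $[c_k(\ell-\epsilon),c_k(\ell-2\epsilon)]$ has length of order $1/k$, so it contains a point outside $\mathcal N_k$. At that point $\Gamma_k>0$ by Lemma 4.3. This proves equality.

Finally, $2-c_k(u)=2u/k+O(k^{-2})$. Item 1 follows from Theorem 3.8 and $\mu\le t_Q$. In item 2 we have $\ell<0$, by Theorem 3.8 when $r=1$ and by Lemma 3.7 when $r=2$. ∎

For $r\ge3$, the theorem can be read in terms of batch size. To first order, a run with batch size $k$ tolerates every step size that is mean-square stable at batch size $\frac{r+2}{r-2}k$.

### 4.2. Extremal Problems

Let $r\ge2$ and $Q=\xi\xi'$, with $\xi$ uniform on the sphere of radius $\sqrt r$ in $\mathbb R^r$. This problem is nondegenerate, with $H=I$ and $\Sigma=(r-1)I$. For unit $x$,
$$
\sum_i(x'B_ix)^2=\operatorname{Var}\big((\xi'x)^2\big)=\frac{2(r-1)}{r+2}.
$$
Consequently
$$
\mu=s_Q=t_Q=r-1,\qquad\ell=\frac{(r-1)(r-2)}{r+2}.
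$$
By Theorem 4.4, the constant $(r-2)/(r+2)$ cannot be lowered in (2) or in item 1.

Every ratio $\ell/\mu$ permitted by (16) also occurs. Add to $Q$ an independent, bounded, nonnegative multiple of $I$ whose coefficient has variance $\omega$. This raises $\mu$ by $\omega$ and lowers $\ell$ by $\omega$. Purely scalar noise gives the ratio $-1$.

Theorem 3.8 also identifies the extremal data. Among elliptic least squares problems with $H=I$ and $r\ge3$, equality holds exactly when $|\xi|$ is constant and $\mathbb E(\xi'x)^4$ is constant on the unit sphere. In other words, the normalized vectors $\pm\xi$ must form a weighted spherical 4-design. The vertices of the icosahedron form such a design, so they have the same fourth moments as the uniform law. This gives $\mu=2$ and $\ell=2/5$, as claimed in §1.1.

**Remark.** The restriction to large batches is necessary. In the icosahedral problem with $k=1$, every step at $C=2/3$ is a reflection, and $C_1^{\rm as}=C_1^{\rm ms}=2/3$.

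### 4.3. Nonconvex Problems

The convergence statements carry over to homogeneous minimizers of nonconvex objectives by a standard argument (compare [6]).

**Corollary 4.5.** *Let $f$ be a random $C^2$ function with $\nabla f(\theta^*)=0$ almost surely, whose Hessian has a deterministic Lipschitz constant on a fixed neighborhood of $\theta^*$. Suppose that $Q=\nabla^2f(\theta^*)$ is as in Problem 3.1, and that $0<C<C_k^{\rm as}$. Then the probability that SGD-$k$ on $f$ converges to $\theta^*$ tends to one as $\theta_0\to\theta^*$.*

*Proof.* Take $\theta^*=0$. By (3), $\mathbb E\log\|A_N\cdots A_1\|<0$ for some $N$. Hence $\mathbb E\|A_N\cdots A_1\|^q<1$ for some $q\in(0,1)$.

Uniformly over the batches, $\theta_N=A_N\cdots A_1\theta_0+O(|\theta_0|^2)$. So there are $\delta>0$ and $\beta<1$ with $\mathbb E|\theta_N|^q\le\beta|\theta_0|^q$ whenever $|\theta_0|\le\delta$.

The process $\beta^{-j}|\theta_{jN}|^q$, stopped when $|\theta_{jN}|>\delta$, is then a nonnegative supermartingale. It is stopped with probability at most $(|\theta_0|/\delta)^q$. Otherwise it remains bounded almost surely, and the iterates converge. ∎

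Under the hypothesis of Theorem 4.4(2), there are therefore step sizes at which $\theta^*$ is linearly unstable for gradient descent and yet attracts SGD-$k$ with probability close to one.

## 5. Conclusion

We determined how much of the mean-square batch size penalty can be felt by an individual run of SGD. For large batches and top multiplicity $r\ge2$, the largest possible fraction is $(r-2)/(r+2)$. At order $1/k$, the mechanism of [1] can therefore expel a run from a minimizer that gradient descent retains only if at least three directions share the largest curvature. With one or two such directions, generic noise acts in the opposite way.

Our results fix the problem and let $k$ grow, so the batch size at which they take effect depends on the problem, including the gap below $\lambda_1$. Eigenvalues within $O(1/k)$ of $\lambda_1$ would add a negative semidefinite drift to (4). We have not determined whether the upper bound in (16) survives such a drift.
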